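# A Tight Asymptotic Factor of Three for Depth-limited Responses to Random Pure Opponents in Generic Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-limited response exploits an opponent model while reading it only a few rounds ahead. The continual depth-limited best response (CDBR) of Milec, Kubíček and Lisý secures the value of the game against the model. This leaves open how close it comes to a best response, and how much better any method could do with the same look-ahead. We answer both questions for repeated zero-sum matrix games with a unique largest payoff, against a pure model drawn i.i.d. across histories. With look-ahead $\ell\to\infty$ and at least $\ell^2$ rounds, CDBR falls short of a best response by $(3+o(1))\log\ell/(2\theta\ell)$ per round in expectation, for an explicit constant $\theta$. Choosing the subgame boundaries from the model lowers the 3 to 1, even with exponentially small exploitability. Our main result is that 1 is optimal. The lower bound allows unlimited computation, any value function independent of the drawn model, and rollouts past the depth limit with a fixed portfolio of up to $\exp(\ell/\log\ell)$ pure strategies.

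## 1 Introduction

In a long game, a player cannot read the whole of an opponent model before acting. Milec, Kubíček and Lisý [11] therefore split the game into subgames and respond to the model in one subgame at a time, with a value function standing in for the rest. They call this method CDBR and its robust version CDRNR. Their analysis compares the payoff with the value of the game, while their experiments compare it with a best response at several look-ahead depths.

There are several ways to try to close the gap to the best response. We could train a better value function, re-solve after every move, change the subgame partitioning, or roll the model out past the depth limit as in [10]. Worst-case examples do little to separate these options, since an opponent can hide its only weakness just out of sight.

We instead study a typical pure opponent in a generic repeated matrix game, where the weaknesses are spread over the whole tree. In this setting we determine the best possible performance to leading order in the look-ahead. Changing the partitioning attains it, and the other options add nothing further at that order.

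Under the assumptions of Section 2, we contribute the following. **1)** We derive the loss of CDBR from the known behavior of branching random walks. **2)** We give a model-dependent partitioning whose loss is asymptotically three times smaller. **3)** We obtain the same loss with exponentially small exploitability. **4)** We prove a matching lower bound for all depth-limited responses, including those that use rollouts of a bounded pure portfolio.

## 2 Background

Two players repeat a zero-sum matrix game $A$ for $T$ rounds. In each round player 1 chooses one of $b\ge2$ rows, player 2 simultaneously chooses one of at least two columns, and both choices are then revealed. Player 1 maximizes the sum of the payoffs $A_{aj}$. Let $v$ be the value of $A$. The **gain** of a strategy against a model is its expected payoff minus $Tv$. Its **exploitability** is $Tv$ minus its worst-case expected payoff.

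Fix a distribution $\mu$ with full support on the columns. A **random pure model** assigns to every history an independent column drawn from $\mu$. The model is drawn once, before play. The **loss** $\mathcal L$ of a response is the expected difference between the gain of a best response and its own gain, divided by $T$.

Let $A_{\max}$ be the largest entry of $A$. Throughout, we assume
$$\kappa:=\sum_j\mu(j)\,\#\{a:A_{aj}=A_{\max}\}<1. \tag{1}$$
This holds whenever the largest entry is unique. Some assumption is needed: in unbiased matching pennies $\kappa=1$, and one round of look-ahead already gives a best response.

Put $\psi(s)=\log\sum_{a,j}\mu(j)e^{sA_{aj}}$. On $[0,\infty)$, the function $s\psi'(s)-\psi(s)$ increases strictly from $-\log b<0$ toward $-\log\kappa>0$. Let $\theta$ be its zero, and let $\gamma=\psi(\theta)/\theta=\psi'(\theta)$. For example, take biased matching pennies in which player 1 earns 2 for guessing heads correctly and 1 for tails. With uniform $\mu$, we have $v=2/3$, $\theta\approx1.62$ and $\gamma\approx1.72$.

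**Definition 1.** A *depth-$\ell$ response* is a possibly randomized rule that chooses its action in round $t+1$ from the play so far and the model's entries at histories of fewer than $t+\ell$ rounds. A *portfolio* $\Pi$ is a set of pure strategies of player 1, chosen independently of the model. A response *with portfolio* $\Pi$ may also read all entries met when any $\pi\in\Pi$ plays against the model to the end of the game, starting from any history of at most $t+\ell$ rounds.

The rule may depend arbitrarily on $A$, $\mu$ and $T$. In particular, it may use any value function trained on the distribution of opponents.

**The tree of responses.** A *node* $u$ is a sequence of $|u|$ actions of player 1, and $u_k$ is its prefix of length $k$. Against a pure model, a node determines a history. Its **label** is the model's action at that history. The labels are i.i.d. with law $\mu$, and we extend them to the infinite $b$-ary tree. Entries at histories that contradict the model can be generated from an independent table, which we count as part of the response's own randomness.

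Let $U(u)$ be the payoff accumulated on the way to $u$. Define the **deficit** and its minimum by
$$X(u)=\theta(\gamma|u|-U(u)),\qquad M_n=\min_{|u|=n}X(u).$$
One round changes $X$ by at most $B=\theta\max_{a,j}|\gamma-A_{aj}|$. If a response reaches the node $\xi_t$ after $t$ rounds, then
$$\mathcal L=\frac{\mathbb E X(\xi_T)-\mathbb E M_T}{\theta T}. \tag{2}$$

Logarithms are natural. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $A$ and $\mu$. **All theorems assume (1), a sufficiently large $\ell$ (depending on $A$ and $\mu$), and $T\ge\ell^2$.** Proofs are in Appendix B.

## 3 Exploiting with Fixed Subgames

After $t$ rounds, the optimal value of the remaining game is $(T-t)v$ at every history. CDBR with consecutive $\ell$-round subgames therefore maximizes its payoff against the model in each subgame separately. Equivalently, it moves to a node of least deficit $\ell$ levels below. The next lemma describes this minimum, and also the minimum over a window of depths.

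**Lemma 1.** For all large $n$ and all integers $1\le w\le n/8$ and $0\le r\le n/2$,
$$\mathbb P\Big(\min_{n-w<d\le n}M_d>\tfrac32\log n-\log w+C+Br\Big)\le \exp(-c\,b^r).$$
Moreover,
$$\tfrac32\log n-\log\log n-C\le\mathbb E M_n\le\tfrac32\log n+C.$$

Thus $\gamma$ is the long-run payoff per round of a best response.

Say that a response has *fixed subgames* if its actions in rounds $k\ell+1,\dots,(k+1)\ell$ use the model only at histories of fewer than $(k+1)\ell$ rounds. With this partitioning, both CDBR and CDRNR have fixed subgames.

**Theorem 1 (Loss of CDBR).** Against a random pure model, CDBR with $\ell$-round subgames and the optimal value function has
$$\mathcal L=\frac{3\log\ell+O(\log\log\ell)}{2\theta\ell}.$$
No response with fixed subgames has a smaller loss.

## 4 Exploiting with Variable Subgames

The term $-\log w$ in Lemma 1 is the benefit of choosing among $w$ possible endpoints. A window of about $\ell/\log\ell$ depths barely shortens a subgame, yet it removes two thirds of the deficit.

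### 4.1 CDBR with an Aspiration Level

Fix a number $\tau$. At the start of a subgame, compute for $d=1,2,\dots$ the best expected payoff $U_d$ obtainable against the model in the next $d$ rounds. Stop at the first $d$ with $U_d\ge\tau d$, or on reaching $d=\ell$ or the end of the game. Play the corresponding plan, and start a new subgame when it ends. Ties are broken using only entries already read.

We call this rule **aspiration CDBR**. It is CDBR with the usual value function and a partitioning that depends on the model.

**Theorem 2 (Loss of aspiration CDBR).** Aspiration CDBR is a depth-$\ell$ response with nonnegative gain against every model, pure or mixed. There is a constant $C_0$ such that the choice
$$\tau=\gamma-\frac{\frac12\log\ell+C_0\log\log\ell}{\theta\ell}$$
gives, against a random pure model,
$$\mathcal L\le\frac{\log\ell+C\log\log\ell}{2\theta\ell}.$$

In long games, this matches CDBR with look-ahead $3\ell$ to leading order. The search trees have at most $b^\ell$ leaves, compared with $b^{3\ell}$.

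### 4.2 Making the Response Safe

We can first build a reserve by risking only what has been won in expectation, following Ganzfried and Sandholm [5]. The reserve then covers any subgame in which the opponent departs from the model.

**Theorem 3 (Safety).** There is a depth-$\ell$ response that satisfies the loss bound of Theorem 2 and has exploitability at most $e^{-T/\ell}$ for every pure model it is given.

## 5 Limits of Model Exploitation

A general response need not work in subgames. It can revise its plan every round and keep many continuations open. To account for all of them, we give each node $u$ the weight $e^{-X(u)}$ and track the total weight still reachable at the depth limit. The key estimate concerns
$$W_n=\sum_{|u|=n}e^{-X(u)}.$$

**Lemma 2.** For all $n\ge1$ and all $x>0$,
$$\mathbb P(W_n>x)\le\frac{C}{x\sqrt n}.$$

Since $\mathbb E W_n=1$, this improves Markov's inequality by a factor of order $\sqrt n$ at every level $x$.

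**Theorem 4 (Lower bound).** Against a random pure model, every depth-$\ell$ response with a portfolio of size $|\Pi|\le\exp(\ell/\log\ell)$, or with no portfolio, has
$$\mathcal L\ge\frac{\log\ell-C}{2\theta\ell}.$$

The reason is that within $\ell$ rounds, the player must commit to a single node of the current frontier. The weight it retains is then a maximum over the frontier, whereas the weight it started with was a sum. Lemma 2 and a union bound show that this typically costs a factor of order at least $\sqrt\ell$, however the weight was distributed. On the logarithmic scale, the cost is a deficit of $\frac12\log\ell-O(1)$ every $\ell$ rounds. Rollouts reveal too little of the weight to change this.

Together, Theorems 2–4 show that the optimal loss is $(\log\ell+O(\log\log\ell))/(2\theta\ell)$, with or without the safety requirement of Theorem 3. By Theorem 1, the ratio of the loss of CDBR to the optimal loss tends to 3.

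## 6 Related Work

Milec, Kubíček and Lisý [11] show by example that CDBR can miss mistakes beyond its depth limit. Milec, Kovařík and Lisý [10] address this by evaluating a portfolio against the model at the frontier. Neither paper gives a rate in the look-ahead. Theorem 4 covers the latter method when player 1's portfolio is pure and has the stated size. Some size restriction is necessary, since the portfolio of all pure strategies reveals every label.

Search in trees with random payoffs was studied by Karp and Pearl [8] and Aldous [4], and with irrevocable moves by Pemberton and Korf [13]. The closest lower bound we know is due to Pemantle [12]. For binary trees with Bernoulli payoffs of mean below $1/2$, he shows that loss $\varepsilon$ requires $\exp(c\varepsilon^{-1/2})$ inspected nodes per step. A search of depth $\ell$ inspects $e^{O(\ell)}$ nodes per step, so this corresponds to a lower bound of order $\ell^{-2}$. Theorem 4 uses the depth limit itself to obtain the order $\log\ell/\ell$ and its exact constant.

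The $\frac32\log n$ correction for branching random walks is due to Addario-Berry and Reed [1] and Hu and Shi [7], and Theorem 1 is an application of it. Hu and Shi also proved that $\liminf M_n/\log n=\frac12$ almost surely, which is the phenomenon our aspiration rule uses. Our proof of Lemma 1 adapts the second-moment arguments of Aïdékon and Shi [2, 3] to windows of variable width and uses the amplification step of McDiarmid [9].

The typical size $n^{-1/2}$ of $W_n$ is also known [3, 7], and Hu [6] studies its upper fluctuations. We use the standard truncation from that literature, but need a tail bound uniform in $x$. To our knowledge, the resulting lower bound for all rules with bounded look-ahead is new.

## 7 Conclusion

Against random pure opponents in long repeated games satisfying (1), the loss of CDBR can be reduced by a factor tending to three, and no further within Definition 1. Choosing where the subgames end achieves the entire improvement.

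The results are asymptotic, and we make no claim about small look-ahead depths. The lower bound does not cover mixed models, persistent private information, or adaptive search beyond the depth limit. The exact second-order term also remains open.

## Appendix A. Pseudocode

```
Aspiration CDBR (model, look-ahead ℓ, aspiration τ)
  t ← 0
  while t < T:
      d ← 0
      repeat
          d ← d + 1
          (U, plan) ← best payoff and plan against the model
                      for the next d rounds
      until U ≥ τ·d  or  d = min(ℓ, T − t)
      play plan for d rounds
      t ← t + d
```

## Appendix B. Proofs

### B.1 Random walk estimates

Let $S$ be a random walk whose step is $\theta(\gamma-A_{aj})$, where $(a,j)$ has probability $\mu(j)e^{\theta(A_{aj}-\gamma)}$. By the choice of $\theta$ and $\gamma$, these probabilities sum to one and the step has mean zero. The step is bounded, and it is nonconstant by (1). We write $\mathbb P_x$ when $S_0=x$, with $x=0$ by default.

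Induction on $n$ gives the standard many-to-one identity: for $F\ge0$,
$$\mathbb E\sum_{|u|=n}e^{-X(u)}F(X(u_1),\dots,X(u_n))=\mathbb E F(S_1,\dots,S_n). \tag{3}$$
In particular, $\mathbb E W_n=1$, and hence $\mathbb E M_n\ge-\mathbb E\log W_n\ge0$. Applying (3) to the first node below $-\alpha$ on each path gives
$$\mathbb P(\exists u:X(u)<-\alpha)\le e^{-\alpha}\qquad(\alpha\ge0). \tag{4}$$

We cite four facts, valid for every centered walk with finite positive variance. They are (A.1) and (A.3) in the arXiv version of [2], and Lemmas 2.5 and 2.6 of [3]. Here $x,y\ge0$.

- **(R1)** $\sup_z\mathbb P(S_n\in[z,z+1])\le C/\sqrt{n+1}$.
- **(R2)** $\mathbb P_x(S_0,\dots,S_n\ge0)\le C(1+x)/\sqrt{n+1}$.
- **(R3)** There is $K$ such that, for all large $d$ and all $0\le h\le\sqrt d$,
$$\mathbb P\big(S_i\ge0\text{ for }i\le d/2,\ \ S_i\ge h\text{ for }d/2<i\le d,\ \ S_d\le h+K\big)\ge c\,d^{-3/2}.$$
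- **(R4)** $\sum_{k\ge0}\mathbb P_x(S_0,\dots,S_k\ge0,\ S_k\le y)\le C(1+y)^2$.

For $n_1+n_2\le n$ and any level $h$, it follows that
$$\begin{aligned}&\mathbb P_x\big(S_i\ge0\text{ for }i\le n_1,\ \ S_i\ge h\text{ for }n-n_2\le i\le n,\ \ S_n-h\in[y,y+1]\big)\\&\qquad\le C\min\Big\{1,\frac{1+x}{\sqrt{n_1+1}}\Big\}\frac{1+y}{\sqrt{(n_2+1)(n-n_1-n_2+1)}}.\end{aligned} \tag{5}$$
To see this, apply (R2) to the first $n_1$ steps. The last $n_2$ steps must satisfy $S_n-S_{n-i}\le y+1$ for $i\le n_2$, so apply (R2) to those steps, negated and in reverse order. Given both groups, the sum of the remaining steps must lie in a fixed unit interval, and (R1) applies.

Finally, put $f(y)=(1+y)^2e^{-y/2}$ and $g_k(x)=\mathbb E_x[f(S_k);\,S_0,\dots,S_k\ge0]$. Uniformly in $x\ge0$,
$$g_k(x)\le\frac{C}{k+1},\qquad\sum_{k\ge0}g_k(x)\le C. \tag{6}$$
Both follow by splitting the range of $S_k$ into unit intervals. The first uses (5) with $h=0$, $n_1=0$ and $n_2=\lfloor k/2\rfloor$. The second uses (R4).

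### B.2 Proof of Lemma 1

*First moment.* Suppose first that $w\le n/4$. Put $h=\frac32\log n-\log w$ and $\beta_k=h\,\mathbf 1\{k>n/2\}$. Call $u$ *admissible* if $X(u_k)\ge\beta_k$ for all $k\le|u|$. Call it *good* if, in addition, $n-w<|u|\le n$ and $X(u)\le h+K$. Let $N$ count the good nodes.

For $d\le n$, the event in (R3) implies admissibility. Therefore (3) gives
$$\mathbb E N\ge c\,w\,e^hn^{-3/2}=c.$$

*Second moment.* Define
$$q_k=\sum_{n-w<d\le n,\ d\ge k}(d-k+1)^{-3/2}.$$
Then $q_k\le C$, $q_{k+1}\le Cq_k$ and $\sum_kq_k\le Cw$. For $k\le2n/3$, we also have $q_k\le Cwn^{-3/2}=Ce^{-h}$.

Let $z$ be admissible, with $|z|=k$ and $X(z)=x$. Given the path to $z$, the expected number of good nodes in its subtree is at most
$$Ce^{h-x}(1+x-\beta_k)\,q_k. \tag{7}$$
Indeed, by (3), depth $d$ contributes at most $e^{h+K-x}$ times the probability that a walk from $x$ stays admissible for $d-k$ steps and ends in $[h,h+K]$. Bound this probability by (5) with $n_1=n_2=\lfloor(d-k)/3\rfloor$. If $k\le n/2$, the final segment lies beyond depth $n/2$ because $d>3n/4$. If $k>n/2$, first subtract $h$ from the walk.

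Given also the label of $z$, the subtrees of its children are independent. Consider the ordered pairs of good nodes whose last common ancestor is $z$. Their expected number is at most the square of the sum of $\mathbf 1\{z\text{ good}\}$ and the children's expected counts. Each of these $b+1$ terms is at most a constant times (7). For the children, use $q_{k+1}\le Cq_k$, $\beta_{k+1}\ge\beta_k$ and the bounded increments. If $z$ itself is good, use $q_k\ge1$ and $x\le h+K$.

Summing over $z$ with (3) gives
$$\mathbb E N^2\le C\sum_{k=0}^n e^{2h}q_k^2\;\mathbb E\big[e^{-S_k}(1+S_k-\beta_k)^2;\ S_i\ge\beta_i\text{ for }i\le k\big].$$
The terms with $k\le2n/3$ sum to at most $C\sum_kg_k(0)\le C$. For $k>2n/3$, estimate (5) with $n_1=n_2=\lfloor n/6\rfloor$ bounds the expectation by $Ce^{-h}n^{-3/2}$. These terms therefore sum to at most $Ce^hn^{-3/2}w=C$. By Cauchy–Schwarz,
$$\mathbb P(N>0)\ge(\mathbb E N)^2/\mathbb E N^2\ge c.$$

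*Amplification.* Now let $w\le n/8$ and $r\le n/2$. Apply the last bound with parameters $(n-r,w)$ in each of the $b^r$ independent subtrees rooted at depth $r$. Their roots have deficit at most $Br$, which proves the tail bound. Taking $w=1$, summing over $r$ and using $M_n\le Bn$ proves the upper bound on $\mathbb E M_n$.

*Lower bound on the mean.* Put $h'=\frac32\log n-\log\log n$. For $\alpha\ge0$, (3) and (4) give
$$\mathbb P(M_n\le h'-\alpha)\le e^{-\alpha}+e^{-\alpha}\,\mathbb E_\alpha\big[e^{S_n};\ S_0,\dots,S_n\ge0,\ S_n\le h'\big].$$
By (5) at level 0 with $n_1=n_2=\lfloor n/3\rfloor$, the expectation is at most
$$C(1+\alpha)(1+h')e^{h'}n^{-3/2}\le C(1+\alpha).$$
Integrating over $\alpha$ gives $\mathbb E M_n\ge h'-C$. ∎

### B.3 Proof of Theorem 1

For a response with fixed subgames, $\xi_{k\ell}$ depends only on its own randomness and on labels at depths less than $k\ell$. Its subtree therefore has fresh i.i.d. labels. The deficit added in the next subgame is at least the minimum available there, which is distributed as $M_\ell$. CDBR attains this minimum. The same argument applies to a shorter final subgame, so CDBR is optimal in this class.

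For CDBR we obtain $\mathbb E X(\xi_T)=(T/\ell)\,\mathbb E M_\ell+O(\ell)$. Substitute this into (2), and use Lemma 1, $0\le\mathbb E M_T\le C\log T$ and $T\ge\ell^2$. ∎

### B.4 Proof of Theorem 2

The rule reads at most $\ell$ rounds ahead. Repeating an optimal mixed action of $A$ is always available, so $U_d\ge dv$. Summing conditional expectations over the subgames shows that the gain is nonnegative against every model.

Now let the model be random and pure, and put $\lambda=\theta(\gamma-\tau)$. A plan of length $d$ meets the aspiration exactly when it adds deficit at most $\lambda d$. When the search stops at $d$, it has read labels only at relative depths less than $d$. Every subgame thus starts with a fresh subtree.

Apply Lemma 1 with $n=\ell$, $w=\lceil\ell/\log\ell\rceil$ and the least $r$ such that $cb^r\ge2\log\ell$. Here $r=O(\log\log\ell)$. With probability at least $1-\ell^{-2}$, some $d\in[\ell-\ell/\log\ell,\ \ell]$ satisfies
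$$M_d\le\tfrac12\log\ell+C_1\log\log\ell,$$
for a constant $C_1$. With $C_0=C_1+1$, the right side is at most $\lambda d$ for large $\ell$.

A subgame starting with at least $\ell$ rounds left therefore misses the aspiration with conditional probability at most $\ell^{-2}$. There are at most $T$ such subgames. At most one other subgame misses it, since a miss with fewer than $\ell$ rounds left ends the game. Each miss adds deficit at most $B\ell$. Hence
$$\mathbb E X(\xi_T)\le\lambda T+(T\ell^{-2}+1)B\ell\le\lambda T+2BT/\ell.$$
The claim follows from (2) and $\mathbb E M_T\ge0$. ∎

### B.5 Proof of Theorem 3

Let $\sigma^*$ be an optimal mixed action of $A$, let $\Delta$ be the range of its entries, and put $\varepsilon=e^{-T/\ell}$. Keep a reserve $Q$, initially $\varepsilon$. After using the mixed action $\sigma$ against column $j$, add $\sum_a\sigma(a)A_{aj}-v$ to $Q$. Against any opponent, the expected final reserve equals $\varepsilon$ plus the gain. For the exploitability bound, it suffices to keep $Q\ge0$.

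In the first phase, play a best reply to the model's current action with probability $\min\{1,Q/\Delta\}$, and otherwise play $\sigma^*$. Once $Q\ge\Delta\ell$, switch to aspiration CDBR with pure plans. If the opponent ever departs from the model, play $\sigma^*$ for the rest of the game.

A round of the first phase reduces the reserve by at most $Q$. A subgame completed according to the model does not reduce it, since $U_d\ge dv$. An interrupted subgame reduces it by at most $\Delta\ell$, and $\sigma^*$ never reduces it. Thus $Q\ge0$ throughout.

It remains to bound the loss. By (1), some column does not contain $A_{\max}$, so $v<A_{\max}$. Against the model, $Q$ never decreases in the first phase. In each round, with conditional probability at least $\min_j\mu(j)$, the current label is a column containing $A_{\max}$. The reserve then grows by at least $c\min\{Q,\Delta\}$.

The first phase consequently has expected length at most $C(\log(1/\varepsilon)+\ell)\le CT/\ell$, and it adds $O(1/\ell)$ to the loss. It reads only labels on the played path, so the proof of Theorem 2 applies to the remaining rounds. ∎

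### B.6 Proof of Lemma 2

We may assume $x\sqrt n>1$. Put $\alpha=\log(x\sqrt n)$, and call $u$ *alive* if $X(u_k)\ge-\alpha$ for all $k\le|u|$. Let $W'$ be the part of $W_n$ contributed by alive nodes. By (4),
$$\mathbb P(W_n\ne W')\le e^{-\alpha}=\frac1{x\sqrt n}.$$
We bound the moment
$$\mathbb E(W')^{3/2}=\sum_{|u|=n}\mathbb E\big[\mathbf 1\{u\text{ alive}\}\,e^{-X(u)}\sqrt{W'}\big].$$

Fix $u$ and condition on the labels of $u_0,\dots,u_{n-1}$. Every other node at depth $n$ lies in the subtree of a sibling of some $u_k$. That sibling has deficit within $2B$ of $X(u_k)$, and its subtree is fresh. If $u$ is alive, (3) and (R2) bound the conditional mean of $W'$ by
$$C\sum_{k=1}^n e^{-X(u_k)}\,\frac{1+X(u_k)+\alpha}{\sqrt{n-k+1}}.$$
The term $k=n$ also covers $u$ itself.

Apply Jensen's inequality and the subadditivity of the square root. Then sum over $u$ using (3), with the walk shifted by $\alpha$:
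$$\mathbb E(W')^{3/2}\le Ce^{\alpha/2}\sum_{k=1}^n\frac{\mathbb E_\alpha\big[e^{-S_k/2}(1+S_k)^{1/2};\ S_0,\dots,S_n\ge0\big]}{(n-k+1)^{1/4}}.$$
The Markov property at time $k$ and (R2) now give
$$\mathbb E(W')^{3/2}\le Ce^{\alpha/2}\sum_{k=1}^n\frac{g_k(\alpha)}{(n-k+1)^{3/4}}\le Ce^{\alpha/2}n^{-3/4}.$$
The last step uses the second bound in (6) for $k\le n/2$ and the first for $k>n/2$. By Markov's inequality,
$$\mathbb P(W'>x)\le Cx^{-3/2}(x\sqrt n)^{1/2}n^{-3/4}=\frac C{x\sqrt n}.\qquad∎$$

### B.7 Proof of Theorem 4

Condition on the portfolio and on the response's own randomness. We may assume $\Pi$ is nonempty, and we extend its strategies arbitrarily beyond round $T$.

*Step 1: rollouts meet little weight.* Let
$$\rho=\max_a\sum_j\mu(j)e^{\theta(A_{aj}-\gamma)}.$$
The $b\ge2$ sums in this maximum are positive and add up to one, so $\rho<1$. Put
$$r=\Big\lceil\frac{\log(4\ell|\Pi|)}{\log(1/\rho)}\Big\rceil,\qquad n=\ell+r.$$
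Then $n\le\ell(1+C/\log\ell)\le2\ell$ and $|\Pi|\rho^r\le1/(2n)$.

We work with nodes whose depths are multiples of $n$. Call such a node, other than the root, *probed* if its last $r$ actions all follow a single $\pi\in\Pi$. This property is determined by the labels of its proper ancestors. Let $D(u)$ be the set of descendants $n$ levels below $u$, and define
$$W(u)=\sum_{z\in D(u)}e^{X(u)-X(z)}.$$

Write $\mathbb E^u$ for expectation given all labels outside the subtree of $u$, where the subtree includes $u$. Under this conditioning, $W(u)$ has the law of $W_n$. Moreover,
$$\mathbb E^u\sum_{z\in D(u)\text{ probed}}e^{X(u)-X(z)}\le|\Pi|\rho^r\le\frac1{2n}. \tag{8}$$
Indeed, the nodes $\ell$ levels below $u$ have total expected relative weight one. In each of the next $r$ rounds, the action of $\pi$ is determined by the history and is independent of the current label. Each such round therefore multiplies the expected weight by at most $\rho$.

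*Step 2: a potential.* Define $Y$ by iterating the following equation from zero and taking the increasing limit:
$$Y(u)=W(u)+\sqrt n\sum_{z\in D(u)\text{ probed}}e^{X(u)-X(z)}\,Y(z).$$
Induction on the iterations, (8) and monotone convergence give
$$\mathbb E^uY(u)\le2,\qquad\mathbb E^u[Y(u)-W(u)]\le n^{-1/2}. \tag{9}$$

Let $\mathcal H_k$ reveal all labels at depths less than $(k+1)n$. Let it also reveal the labels met by following each $\pi\in\Pi$ forever from each probed node at depth $(k+1)n$. These σ-fields have three properties.

- They increase with $k$, because a path following $\pi$ from depth $(k+1)n$ reaches a probed node at depth $(k+2)n$.
- For $kn\le T$, the node $\xi_{kn}$ is $\mathcal H_k$-measurable. Every rollout available by then starts at depth at most $kn+\ell$, so it reaches depth $(k+1)n$ at a probed node.
- They reveal no label in the subtree of an unprobed node at depth $(k+1)n$ until after index $k$.

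For $kn\le T$, define
$$Z_k=e^{-X(\xi_{kn})}\,\mathbb E[Y(\xi_{kn})\mid\mathcal H_k].$$
Expanding $Y$ once gives
$$Z_k=\sum_{u\in D(\xi_{kn})}e^{-X(u)}\Big(1+\sqrt n\,\mathbf 1\{u\text{ probed}\}\,\mathbb E[Y(u)\mid\mathcal H_k]\Big). \tag{10}$$

*Step 3: committing shrinks the potential.* Let $(k+1)n\le T$. For $u$ at depth $(k+1)n$, put $\widehat Y(u)=\mathbb E[Y(u)\mid\mathcal H_{k+1}]$. The node $\xi_{(k+1)n}$ is $\mathcal H_{k+1}$-measurable and lies in $D(\xi_{kn})$. Hence
$$Z_{k+1}\le\max_{u\in D(\xi_{kn})}e^{-X(u)}\widehat Y(u).$$

Suppose $u$ is unprobed. Since $W(u)$ is $\mathcal H_{k+1}$-measurable, $\widehat Y(u)-W(u)$ is nonnegative. By (9), its mean given $\mathcal H_k$ is at most $n^{-1/2}$. Lemma 2 and Markov's inequality give, for all $y>0$,
$$\mathbb P(\widehat Y(u)>y\mid\mathcal H_k)\le\mathbb P(W_n>y/2)+\frac2{y\sqrt n}\le\frac C{y\sqrt n}.$$
If $u$ is probed, Markov's inequality bounds the same probability by $\mathbb E[Y(u)\mid\mathcal H_k]/y$.

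Take $y=xe^{X(u)}$, which is $\mathcal H_k$-measurable, and sum over $u\in D(\xi_{kn})$. By (10), for a constant $C_2$ and all $x>0$,
$$\mathbb P(Z_{k+1}>x\mid\mathcal H_k)\le\frac{C_2Z_k}{x\sqrt n}.$$
Thus $\log\big(\sqrt n\,Z_{k+1}/(C_2Z_k)\big)$ exceeds $s\ge0$ with conditional probability at most $e^{-s}$, so its conditional mean is at most one. It follows that
$$\mathbb E\log Z_{k+1}\le\mathbb E\log Z_k-\tfrac12\log n+C. \tag{11}$$

*Step 4: from the potential to the loss.* By (9) and (10),
$$\mathbb E Z_0\le2,\qquad Z_k\ge e^{-X(\xi_{kn})-Bn}\ge e^{-B(k+1)n}.$$
In particular, the expectations in (11) are finite by induction. Iterating up to $k=\lfloor T/n\rfloor$ gives
$$\mathbb E X(\xi_{kn})\ge k\big(\tfrac12\log n-C\big)-\log2-Bn.$$
The remaining rounds change the deficit by at most $Bn$, and $\mathbb E M_T\le C\log T$ by Lemma 1. Therefore (2) yields
$$\mathcal L\ge\frac{\log n-C}{2\theta n}-\frac{C(n+\log T)}{T}\ge\frac{\log\ell-C}{2\theta\ell},$$
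where the last step uses $\ell\le n\le\ell(1+C/\log\ell)$ and $T\ge\ell^2$. The constants do not depend on the portfolio or the randomness we conditioned on, so averaging over them completes the proof. ∎
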